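\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Bounds on determinants of perturbed diagonal\\
matrices beyond diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We improve the determinant bounds of Brent, Osborn and Smith. Let $A$ be a
real $n\times n$ matrix with unit diagonal and off-diagonal entries in
$[-\ve,\ve]$. Their sharp lower bound
\[\det(A)\ge(1-(n-1)\ve)(1+\ve)^{n-1}\]
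was proved for $(n-1)\ve\le1$. We prove it for $(n-2)\ve\le2$ in every order.
Its exact range of validity is $\ve\le2/(n-3)$ for odd $n\ge5$, and
$\ve\le2(n-1)/(n^2-4n+2)$ for even $n\ge14$. We also characterise the
entrywise positive matrices $F$ such that $\det(I-E)\ge\det(I-F)$ for all real
$E$ with $|e_{ij}|\le f_{ij}$.

Their upper bound $(1+(n-1)\ve^2)^{n/2}$ is reduced to
\[(1+n\ve^2)^{(n-1)/2}\]
if $n\equiv3\pmod4$ and $(n-1)\ve\le2$, and to
\[(1+(2n-3)\ve^2)(1+(n-3)\ve^2)^{(n-2)/2}\]
if $n\equiv2\pmod4$, $n\ge6$ and $n\ve\le2$. In the interior of these ranges,
the first bound is attained exactly when there is a skew-Hadamard matrix of
order $n+1$, and the second exactly when a matrix of skew type meets the
Ehlich--Wojtas bound. For $n\equiv1\pmod4$, $n\ge5$ and $(n-1)\ve\le2$ we give
a third improvement, which is attained if $\ve\ge4/(3n-5)$ and there is a
skew-Hadamard matrix of order $n-1$.
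\end{abstract}

\section{Introduction}\label{sec:intro}

Estimates for the determinant of a matrix near the identity go back at least
to von Koch and Ostrowski~\cite{Ostrowski38}. For entrywise perturbations the
strongest that we know are due to Brent, Osborn and Smith~\cite{BOS,BOS2}, who
also survey the older literature. Rump~\cite{Rump} later gave estimates for
$\det(I+E)$ in terms of the trace and Frobenius norm of $E$, aimed at the case
$\|E\|_F<1$.

We begin with the bounds that are to be improved. Theorem~1 of~\cite{BOS} says
that, for real square matrices $E$ and $F$,
\begin{equation}\label{eq:comparison}
\det(I-E)\ge\det(I-F)\quad\text{whenever }|e_{ij}|\le f_{ij}\text{ for all }i,j,
\end{equation}
provided that the spectral radius $\rho(F)$ is at most~$1$. Let $\cA_n(\ve)$ be
the set of real $n\times n$ matrices with $a_{ii}=1$ and $|a_{ij}|\le\ve$ for
$i\ne j$. If $(n-1)\ve\le1$, it follows~\cite[Cor.~3]{BOS} that every
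$A\in\cA_n(\ve)$ satisfies
\begin{equation}\label{eq:lower}
\det(A)\ge(1-(n-1)\ve)(1+\ve)^{n-1}.
\end{equation}
Equality holds when every off-diagonal entry is $-\ve$, so it is the
hypothesis that has room for improvement. That hypothesis is diagonal
dominance, and it stops just where the determinant can become negative.

In the other direction, Hadamard's inequality gives~\cite[Thm.~3]{BOS}
\begin{equation}\label{eq:hadamard}
|\det(A)|\le(1+(n-1)\ve^2)^{n/2}
\end{equation}
on $\cA_n(\ve)$. By~\cite[Thm.~4]{BOS}, this is attained for all small $\ve$
exactly when a skew-Hadamard matrix of order $n$ exists, which requires $n\le2$
or $4\mid n$. Among the other orders, the maximum was found in~\cite{BOS} for
$n=3,5,6$, using exhaustive search. At $\ve=1$ there are the classical
refinements of Barba~\cite{Barba}, Ehlich~\cite{Ehlich,Ehlich3} and
Wojtas~\cite{Wojtas}. For instance, a $\{\pm1\}$-matrix $B$ of order
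$n\equiv2\pmod4$, $n\ge6$, satisfies the Ehlich--Wojtas bound
\begin{equation}\label{eq:EW}
|\det(B)|\le(2n-2)(n-2)^{(n-2)/2}.
\end{equation}

Lower bounds are the subject of \S\ref{sec:lower}.
Theorem~\ref{thm:comparison} shows that~\eqref{eq:comparison} holds as soon as
the \emph{proper} principal submatrices of $F$ have spectral radius at
most~$1$, and that this condition is necessary if all $f_{ij}>0$.
Theorem~\ref{thm:trace} makes use of a known diagonal. It
gives~\eqref{eq:lower} for $(n-2)\ve\le2$, even if $\ve$ bounds only the root
mean square of the off-diagonal entries. Theorem~\ref{thm:range} finds the
exact range of~\eqref{eq:lower} on $\cA_n(\ve)$ for odd $n\ge5$ and even
$n\ge14$. Corollary~\ref{cor:limit} gives the limit of the minimum determinant
on $\cA_n(\alpha/n)$ for every fixed $\alpha>0$.

In \S\ref{sec:upper} we turn to upper bounds. Theorem~\ref{thm:upper}
strictly improves~\eqref{eq:hadamard} in every order $n\ge3$ not divisible
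by~$4$, for $\ve\le2/(n-1)$ if $n$ is odd and $\ve\le2/n$ if $n$ is even. These
ranges contain the whole diagonally dominant range. Small orders are compared
with~\cite{BOS} in \S\ref{subsec:small}, and Theorem~\ref{thm:sharp} gives
conditions for attainment.

The closest work on the upper bounds concerns skew-symmetric sign patterns.
Greaves and Suda~\cite{GS} characterised, by their spectra, the patterns that
turn out to be extremal for $n\equiv2,3\pmod4$. For these residues Belkouche,
Boussa\"{\i}ri, Lakhlifi and Zaidi~\cite{BBLZ} bounded the number of diamonds
in a tournament, which amounts to bounding the coefficient of $\ve^4$ in
$\det(A)$ for a skew pattern. Theorem~\ref{thm:upper} bounds the whole
determinant, over all patterns.

Two cases remain unsettled within these ranges. For $n=4,6,8,10,12$ we only
confine the threshold for~\eqref{eq:lower} to an interval. For
$n\equiv1\pmod4$ and $\ve<4/(3n-5)$ we do not claim that our upper bound is
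sharp.

\section{Notation and definitions}\label{sec:notation}

Matrices are real, and $\ve>0$. We write $\one$ for the all-ones vector, $J$
for an all-ones matrix, $\|\cdot\|_F$ for the Frobenius norm, and $F_{(i)}$ for
$F$ with row and column $i$ deleted. We use two standard facts~\cite{HJ}.
Schur's inequality says that the eigenvalues of $M$ satisfy
$\sum|\lambda_i|^2\le\|M\|_F^2$. Fischer's inequality says that the determinant
of a partitioned positive definite matrix is at most the product of the
determinants of its diagonal blocks, with equality only if it is block
diagonal.

A \emph{pattern} is a $\{\pm1\}$-matrix $B$ with unit diagonal. Its rows are
$r_1,\dots,r_n$. A pair $\{i,j\}$ of distinct indices is \emph{symmetric} if
$b_{ij}=b_{ji}$, and \emph{skew} otherwise. If all pairs are skew, then $B$ has
\emph{skew type}; if also $BB^T=nI$, it is \emph{skew-Hadamard}. For a
symmetric pair, $d_{ij}$ is the Hamming distance between $r_i$ and $b_{ij}r_j$.
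\emph{Switching} means conjugation by a diagonal matrix of signs. It preserves
the spectrum, the type of each pair, and the $d_{ij}$.

With $n$ and $\ve$ given, we put
\[x=1/\ve,\qquad y=x+1,\qquad \gamma=n-2y,\qquad N=x^2+n-1=y^2+\gamma.\]
The determinant is affine in each entry, so its extreme values on $\cA_n(\ve)$
are taken at matrices $\ve X$, where
\[X=yI-B\]
and $B$ is a pattern. The \emph{Gram matrix} $G=XX^T=y^2I-y(B+B^T)+BB^T$ has
diagonal entries $N$, and
\begin{equation}\label{eq:gram}
g_{ij}=\begin{cases}
b_{ij}(\gamma-2d_{ij})&\text{if $\{i,j\}$ is symmetric},\\
\langle r_i,r_j\rangle&\text{if $\{i,j\}$ is skew}.
\end{cases}
\end{equation}
The \emph{parity} of a row is that of its number of negative entries. Always
$\langle r_i,r_j\rangle\equiv n\pmod2$, and the congruence holds modulo~$4$
when the two rows have equal parity. Finally, let
\[\Phi_m(L,t)=(L-t)^{m-1}(L+(m-1)t).\]
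For $m\ge2$ we have $\partial\Phi_m/\partial t=-m(m-1)t(L-t)^{m-2}$, so
$\Phi_m$ is strictly decreasing for $0\le t\le L$.

\section{Lower bounds}\label{sec:lower}

We first treat a general majorant $F$, and then specialise. The new cases of
Theorem~\ref{thm:comparison} are those in which $I-F$ belongs to the class of
$N_0$-matrices studied by Fan~\cite{Fan} and Johnson~\cite{Johnson}. The proof
uses the known sign structure of matrices whose principal minors are all
negative (see~\cite{PR}); we include the short argument for it.

\begin{theorem}\label{thm:comparison}
Let $n\ge2$ and $F\in\R^{n\times n}$, with $f_{ij}\ge0$. If
\begin{equation}\label{eq:condition}
\rho(F_{(i)})\le1\quad\text{for }1\le i\le n,
\end{equation}
then~\eqref{eq:comparison} holds. Conversely, if all $f_{ij}>0$
and~\eqref{eq:comparison} holds, then so does~\eqref{eq:condition}.
\end{theorem}
\begin{proof}
Let $\mathcal B$ be the box of matrices $I-E$ with $|e_{ij}|\le f_{ij}$.
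Assume~\eqref{eq:condition}. Replacing $E,F$ by $sE,sF$ and letting
$s\uparrow1$, we may suppose that these inequalities are strict. By the known
case of~\eqref{eq:comparison}, all proper principal minors of all members of
$\mathcal B$ are then positive, and we may suppose that $\rho(F)>1$. The
function $\det(sI-F)$ vanishes at $s=\rho(F)$, and its derivative
$\sum_i\det(sI-F_{(i)})$ is positive for $s\ge1$. Hence $\det(I-F)<0$.

Let $A$ minimise the determinant on $\mathcal B$, and put $Q=-A^{-1}$. Since
$\det(A)<0$, Jacobi's identity shows that the principal minors of $Q$ of order
$k$ have sign $(-1)^{k+1}$. Orders $1$ and $2$ give $q_{ii}>0$ and
$q_{ij}q_{ji}>q_{ii}q_{jj}$ for $i\ne j$. For distinct $i,j,l$, order $3$ gives
\[q_{ij}q_{jl}q_{li}+q_{il}q_{lj}q_{ji}>
q_{ii}q_{jl}q_{lj}+q_{jj}q_{il}q_{li}+q_{ll}q_{ij}q_{ji}-q_{ii}q_{jj}q_{ll}>0.\]
The two products on the left have the same sign, so both are positive.
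Switching preserves $\mathcal B$, so we may take the first row of $Q$ to be
positive, and then every entry of $Q$ is positive. Thus all cofactors of $A$
are positive, since $\adj(A)=|\det(A)|\,Q$. By minimality no entry of $A$ can
be decreased within $\mathcal B$. Therefore $A=I-F$.

For the converse we may again suppose that $\rho(F)>1$. The Perron root is
simple, so $\det(I-sF)$ changes sign at $s=1/\rho(F)<1$.
Thus~\eqref{eq:comparison} forces $\det(I-F)<0$. Each entry of the minimiser
$I-F$ can be increased within $\mathcal B$, so its cofactors are non-negative.
Hence $Q=(F-I)^{-1}$ has non-negative entries. If $\rho(F_{(i)})>1$, extend the
Perron vector of $F_{(i)}$ to a vector $z$ with $z_i=0$. Every entry of
$(F-I)z$ is positive, and $Q$ has no zero row. So every entry of $z=Q(F-I)z$ is
positive, a contradiction.
\end{proof}

\begin{remark}
Condition~\eqref{eq:condition} puts no bound on $\rho(F)$, as a weighted cycle
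shows. There is no conflict with~\cite[Remark~1]{BOS}, whose diagonal examples
violate~\eqref{eq:condition}. Taking $F=\ve J$, we see that Ostrowski's bound
$\det(I-E)\ge1-n\ve$ holds for all $E$ with $|e_{ij}|\le\ve$ if and only if
$(n-1)\ve\le1$.
\end{remark}

The converse in Theorem~\ref{thm:comparison} does not apply when the diagonal
is fixed, and in that case we can go about twice as far.

\begin{theorem}\label{thm:trace}
If $C\in\R^{n\times n}$ and $\|C\|_F\le\Tr(C)\le2$, then
\[\det(I-C)\ge1-\Tr(C).\]
\end{theorem}
\begin{proof}
Put $\tau=\Tr(C)$. By Schur's inequality, $\rho(C)\le\tau$ and
$\Tr(C^k)\le\tau^k$ for $k\ge2$. If $\tau<1$, then as in~\cite{Ostrowski38,BOS},
\[\det(I-C)=\exp\Bigl(-\sum_{k\ge1}\Tr(C^k)/k\Bigr)\ge1-\tau.\]
If $\tau\ge1$, we may suppose that $\det(I-C)<0$. Then $I-C$ has a real
eigenvalue $-\nu$ with $0<\nu\le\tau-1\le1$. The squared moduli of the other
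$n-1$ eigenvalues have sum at most
\[\|I-C\|_F^2-\nu^2\le n-1+(\tau-1)^2-\nu^2.\]
Applying $|z|\le\exp((|z|^2-1)/2)$ to each of them, we get
\[|\det(I-C)|\le\nu e^{-\nu^2/2}\,e^{(\tau-1)^2/2}\le\tau-1,\]
because $\nu e^{-\nu^2/2}$ increases on $[0,1]$.
\end{proof}

\begin{corollary}\label{cor:rms}
If $a_{ii}=1$ for all $i$, $\sum_{i\ne j}a_{ij}^2\le n(n-1)\ve^2$ and
$(n-2)\ve\le2$, then~\eqref{eq:lower} holds.
\end{corollary}
\begin{proof}
Take $C=I-A/(1+\ve)$, for which $\|C\|_F\le\Tr(C)=n\ve/(1+\ve)\le2$.
\end{proof}

The next corollary allows unequal diagonal entries and a different bound in
each row.

\begin{corollary}\label{cor:diagonal}
Let $A\in\R^{n\times n}$ satisfy $|a_{ij}|\le\ve_i$ for $j\ne i$, where
$\ve_i>0$ and $y_i:=a_{ii}+\ve_i>0$. If $\sum_i\ve_i/y_i\le2$, then
\[\det(A)\ge\Bigl(1-\sum_{i=1}^n\frac{\ve_i}{y_i}\Bigr)\prod_{i=1}^ny_i,\]
with equality when $a_{ij}=-\ve_i$ for all $j\ne i$.
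\end{corollary}
\begin{proof}
Write $A=\diag(y_i)-\diag(\ve_i)M$, so that $m_{ii}=1$ and $|m_{ij}|\le1$. With
$T=\diag(\sqrt{\ve_i/y_i})$ we have $\det(A)=\det(I-TMT)\prod y_i$ and
$\|TMT\|_F\le\Tr(TMT)=\sum\ve_i/y_i$. Now apply Theorem~\ref{thm:trace}. If
$M=J$, then $TMT$ has rank one and equality holds.
\end{proof}

\begin{remark}
Suppose that $|a_{ij}|\le\ve$ for $i\ne j$ and $|a_{ii}-1|\le\delta$. The
minimum determinant was found in~\cite[Lemma~1]{BOS} for
$\delta+(n-1)\ve\le1$. Since it is taken with each $a_{ii}=1\pm\delta$,
Corollary~\ref{cor:diagonal} shows that for $2\delta+(n-2)\ve\le2$ it equals
\[\min_{0\le k\le n}p^{n-k}q^k\Bigl(1-\frac{(n-k)\ve}{p}-\frac{k\ve}{q}\Bigr),
\qquad p=1-\delta+\ve,\quad q=1+\delta+\ve.\]
\end{remark}

The point $n\ve=2$ marks a real change of behaviour. Beyond it the trivial
lower bound from~\eqref{eq:hadamard} is asymptotically correct.

\begin{corollary}\label{cor:limit}
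For fixed $\alpha>0$,
\[\lim_{n\to\infty}\ \min_{A\in\cA_n(\alpha/n)}\det(A)=
\begin{cases}(1-\alpha)e^{\alpha}&\text{if }\alpha\le2,\\
-e^{\alpha^2/2}&\text{if }\alpha>2.\end{cases}\]
\end{corollary}
\begin{proof}
The first case follows from Corollary~\ref{cor:rms}. Let $\alpha>2$ and
$\ve=\alpha/n$. By~\eqref{eq:hadamard}, $|\det(A)|\le e^{\alpha^2/2}$. Put
$p=\lfloor2n/\alpha\rfloor$ and $a_{ij}=-\ve$ for distinct $i,j\le p$. On every
other pair let $a_{ij}=-a_{ji}=\pm\ve$, with independent uniform signs. A term
of the determinant has mean zero unless each random pair that it uses occurs as
a transposition. So the mean of $\det(A)$ is
\[\sum_{M}\ve^{2|M|}f_{p-j(M)},\qquad f_q=(1-(q-1)\ve)(1+\ve)^{q-1},\]
where $M$ runs over sets of disjoint random pairs, and $j(M)\le|M|$ counts the
indices at most $p$ covered by $M$. The number of $M$ of size $k$ is at most
$(n^2/2)^k/k!$, and for fixed $k$ it is asymptotic to $((n^2-p^2)/2)^k/k!$.
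Also $f_{p-j}\to-e^2$ for fixed $j$, and $|f_q|\le e^{\alpha^2/2}$ for
$0\le q\le n$. By dominated convergence the mean tends to
$-e^2e^{(\alpha^2-4)/2}=-e^{\alpha^2/2}$, and the minimum is at most the mean.
\end{proof}

For finite $n$ the threshold lies a little beyond $2/(n-2)$, and it depends on
the parity of $n$. To locate it we need an inequality that goes back to
Cohn~\cite{Cohn}.

\begin{lemma}\label{lem:cohn}
Let $m\ge2$, and let $z_1,\dots,z_m>0$ have mean $L$ and satisfy
$\sum(z_i-L)^2=m(m-1)t^2$, where $t\ge0$. Then $t<L$, each
$z_i\le L+(m-1)t$, and
\[z_1\cdots z_m\le\Phi_m(L,t).\]
Equality holds only if $m-1$ of the $z_i$ equal $L-t$. In particular, if a
positive definite matrix of order $m$ has constant diagonal $L$, and $t$ is the
root mean square of its off-diagonal entries, then its determinant is at most
$\Phi_m(L,t)$.
\end{lemma}
\begin{proof}
The first two claims follow from $\sum z_i^2<(\sum z_i)^2$ and from the
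Cauchy--Schwarz inequality applied to $z_i-L=-\sum_{j\ne i}(z_j-L)$. Suppose
$t>0$, and put $a=L-t$, $b=L+(m-1)t$. Let $P$ be the quadratic that
interpolates $\log$ doubly at $a$ and simply at $b$. For $0<z\le b$ there is
$\xi>0$ with
\[\log z-P(z)=(z-a)^2(z-b)/(3\xi^3)\le0.\]
The $z_i$ have the same first two moments as $(a,\dots,a,b)$, so
$\sum P(z_i)=\log\Phi_m(L,t)$. Equality requires all $z_i\in\{a,b\}$, and the
mean then fixes the multiplicities. For the last claim, take the $z_i$ to be
the eigenvalues.
\end{proof}

\begin{theorem}\label{thm:range}
For $n\ge4$ define
\[\ve_n^*=\frac{2}{n-3}\quad(n\text{ odd}),\qquad
\ve_n^*=\frac{2(n-1)}{n^2-4n+2}\quad(n\text{ even}).\]
If $\ve>\ve_n^*$, then~\eqref{eq:lower} fails for some $A\in\cA_n(\ve)$. If
$\ve\le\ve_n^*$, and $n$ is odd or $n\ge14$, then~\eqref{eq:lower} holds for
all $A\in\cA_n(\ve)$.
\end{theorem}
\begin{proof}
In the notation of \S\ref{sec:notation}, inequality~\eqref{eq:lower} reads
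$\det(X)\ge-\Delta$, where $\Delta=y^{n-1}(n-y)$. The condition
$\ve\le\ve_n^*$ reads $\gamma\le\gamma_0$, where $\gamma_0=1$ for odd $n$ and
$\gamma_0=n/(n-1)$ for even $n$. Put $m=n-1-y$, so that
$m^2-y^2=(n-1)(\gamma-1)$.

Consider first the patterns
\begin{equation}\label{eq:border}
B=\begin{pmatrix}J&-v\\ v^T&1\end{pmatrix},\qquad
v\in\{\pm1\}^{n-1},\quad\sigma=\one^Tv.
\end{equation}
In order $n-1$, the matrix $yI-J$ has determinant $-my^{n-2}$ and adjugate
$y^{n-3}(J-mI)$. Hence $\det(X)=y^{n-3}(\sigma^2-my^2-m^2)$, that is,
\begin{equation}\label{eq:borderdet}
\det(X)+\Delta=y^{n-3}\bigl(\sigma^2-(n-1)(\gamma-1)\bigr).
\end{equation}
The least value of $\sigma^2$ is $0$ for odd $n$ and $1$ for even $n$. So some
pattern~\eqref{eq:border} violates~\eqref{eq:lower} if and only if
$\gamma>\gamma_0$. This proves the first assertion.

For the second, Corollary~\ref{cor:rms} lets us assume that
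$0<\gamma\le\gamma_0$. Suppose that some pattern has $\det(X)<-\Delta$. Then
$\det(G)>\Delta^2=\Phi_n(N,\gamma)$, and Lemma~\ref{lem:cohn} gives
\begin{equation}\label{eq:energy}
\sum_{i<j}(g_{ij}^2-\gamma^2)<0.
\end{equation}
If $n$ is odd, then $\gamma\le1$ and~\eqref{eq:gram} gives $|g_{ij}|\ge\gamma$
for every pair, a contradiction. From now on $n\ge14$ is even. We shall show
that, after switching and reordering, $B$ is $J$ or has the
form~\eqref{eq:border}. Neither violates~\eqref{eq:lower}, so this will
complete the proof.

\smallskip\noindent\emph{Step 1: $B$ has a real eigenvalue greater than $n-2$.}
Since $\det(X)<0$, the matrix $X$ has a real eigenvalue $-\nu<0$. Schur's
inequality and the arithmetic--geometric mean inequality give
\[\Delta<|\det(X)|\le h(\nu):=\nu\Bigl(\frac{nN-\nu^2}{n-1}\Bigr)^{(n-1)/2}.\]
As $nN=(m+1)^2+(n-1)y^2$, we have $h(m+1)=\Delta$. Put
\[R=nN-m^2-1=(n-1)y^2+2m.\]
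Then $(n-1)m^2\le R$. This is clear if $m\le y$; otherwise it follows from
$m^2-y^2\le1$ and $2m>m+y=n-1$. Since $\artanh$ is convex on $[0,1)$ and
vanishes at $0$,
\[\log\frac{h(m-1)}{h(m+1)}=(n-1)\artanh\frac{2m}{R}-2\artanh\frac1m\le0.\]
Now $h$ increases on $[0,\sqrt N]$, and $0<m-1<y<\sqrt N$. Thus $h\le\Delta$ on
$[0,m-1]$, so $\nu>m-1$. The eigenvalue $y+\nu$ of $B$ therefore exceeds $n-2$.

Let $Y=(B+B^T)/2$. The Rayleigh quotient at the corresponding real eigenvector
shows that $\lambda_{\max}(Y)>n-2$. If there are $k$ skew pairs, then
$n^2-2k=\|Y\|_F^2>(n-2)^2$, so $k\le2n-3$.

\smallskip\noindent\emph{Step 2: a bound on weights.}
Give a symmetric pair the weight $d_{ij}(d_{ij}-\gamma_0)$, and a skew pair the
weight $s_{ij}^2$, where $s_{ij}=|\langle r_i,r_j\rangle|/2$.
By~\eqref{eq:gram}, \eqref{eq:energy} and $\gamma\le\gamma_0$, the total weight
is less than $k\gamma_0^2/4$. A weight is negative only for a symmetric pair
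with $d_{ij}=1$, when it is $-1/(n-1)$. Since $n$ is even, such a pair joins
rows of opposite parity, so there are at most $n^2/4$ of them. Their total
weight is at least $-n^2/(4(n-1))=-(n-1)\gamma_0^2/4$. It follows that
\begin{equation}\label{eq:budget}
\text{every set of pairs has weight less than }(3n-4)\gamma_0^2/4.
\end{equation}

\smallskip\noindent\emph{Step 3: the structure of $B$.}
Suppose that $\{i,j\}$ and $\{j,l\}$ are symmetric and $\{i,l\}$ is skew. The
vectors $b_{ij}r_i$ and $b_{jl}r_l$ are at distance at most $d_{ij}+d_{jl}$, so
$d_{ij}+d_{jl}+s_{il}\ge n/2$. Completing squares and using the Cauchy--Schwarz
inequality, we find that the three pairs have weight at least
\[\frac{(n/2-\gamma_0)^2}{3}-\frac{\gamma_0^2}{2}
=\frac{(n-3)^2-6}{12}\,\gamma_0^2.\]
This contradicts~\eqref{eq:budget}, because $n^2-15n+15>0$ for $n\ge14$.

Suppose next that all three pairs are symmetric and $b_{ij}b_{jl}b_{li}=-1$.
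Then $d_{ij}+d_{jl}+d_{li}$ is at least the distance $n$ from $r_i$ to $-r_i$.
In the same way the weight is at least $((2n-5)^2-9)\gamma_0^2/12$, which is
larger still.

Thus the symmetric pairs define an equivalence relation, and after switching
and reordering, $Y$ is a direct sum of all-ones matrices. By Step~1 one of them
has order $n$ or $n-1$. Hence $B$ is $J$ or has the form~\eqref{eq:border}.
\end{proof}

\begin{remark}
For $n=5$, inequality~\eqref{eq:lower} was known for $\ve\le1/4$.
Theorem~\ref{thm:comparison} extends it to $1/3$, Corollary~\ref{cor:rms} to
$2/3$, and Theorem~\ref{thm:range} to $1$, where it gives the extremal value
$-48$ for $\{\pm1\}$-matrices.

For $n\in\{4,6,8,10,12\}$ we have proved~\eqref{eq:lower} for
$\ve\le2/(n-2)$ and disproved it for $\ve>\ve_n^*$. At least $n=4$ is a true
exception to Theorem~\ref{thm:range}. If $I+K$ is skew-Hadamard of order $4$
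and $D=\diag(-1,1,1,1)$, then $\det(I+\ve DK)=1-9\ve^4$. At $\ve=2<\ve_4^*$
this is $-143$, while the right side of~\eqref{eq:lower} is $-135$.
\end{remark}

\section{Upper bounds}\label{sec:upper}

In this section we put $c=-\gamma=2x+2-n$. The conditions $(n-1)\ve\le2$ and
$n\ve\le2$ become $c\ge1$ and $c\ge2$. For $c\ge0$, equation~\eqref{eq:gram}
gives
\begin{equation}\label{eq:gap}
|g_{ij}|=c+2d_{ij}\quad\text{for every symmetric pair}.
\end{equation}
The classical arguments of Barba, Ehlich and Wojtas rest on congruences for an
integer Gram matrix. Our $G$ need not be integral, and~\eqref{eq:gap} takes the
place of those congruences on the symmetric pairs.

\begin{theorem}\label{thm:upper}
Let $n\ge3$, and let $A\in\R^{n\times n}$ satisfy $|a_{ii}|\le1$ for all $i$
and $|a_{ij}|\le\ve$ for $i\ne j$.

\smallskip\noindent{\rm(a)} If $n\equiv3\pmod4$ and $(n-1)\ve\le2$, then
\begin{equation}\label{eq:up3}
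|\det(A)|\le(1+n\ve^2)^{(n-1)/2}.
\end{equation}
{\rm(b)} If $n\equiv2\pmod4$ and $n\ve\le2$, then
\begin{equation}\label{eq:up2}
|\det(A)|\le(1+(2n-3)\ve^2)(1+(n-3)\ve^2)^{(n-2)/2}.
\end{equation}
{\rm(c)} If $n\equiv1\pmod4$ and $(n-1)\ve\le2$, then
$|\det(A)|\le\max(U,V)$, where $\theta=\sqrt5-1$ and
\begin{align*}
U&=\bigl(1+(2n-5)\ve^2+(2n-4)\ve^3\bigr)\bigl(1+(n-2)\ve^2\bigr)^{(n-3)/2},\\
V&=\bigl(1+(n+\theta(n-3)/2)\ve^2\bigr)\bigl(1+(n-\theta)\ve^2\bigr)^{(n-3)/2}.
\end{align*}
If also $\ve\ge4/(3n-5)$, then $\max(U,V)=U$.
\end{theorem}

\begin{remark}\label{rem:strict}
All these bounds are strictly smaller than~\eqref{eq:hadamard}. Indeed, the
square of each is a product of $n$ positive numbers, not all equal, with mean
at most $1+(n-1)\ve^2$. For $U$, factor the cubic as
$(1+\ve)(1-\ve+(2n-4)\ve^2)$ and count $(1+\ve)^2$ as one number. If the
diagonal is perturbed too, with $|a_{ii}-1|\le\delta$, the theorem can be
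applied to $A/(1+\delta)$, with $\ve/(1+\delta)$ in place of $\ve$.
\end{remark}

The proof needs two lemmas. The first is a version, for real entries, of a
theorem of Galil and Kiefer~\cite{GK} on Ehlich's integer Gram
matrices~\cite{Ehlich3}.

\begin{lemma}\label{lem:three}
Let $n\ge7$ and $L\ge(n+1)^2/4$. Let $G$ be positive definite of order $n$,
with diagonal entries $L-1$ and no off-diagonal entry in the open interval
$(-1,3)$. Then $\det(G)\le L^{n-1}(L-n)$, with equality only if $G=LI-J$.
\end{lemma}
\begin{proof}
Let $t$ be the root mean square of the off-diagonal entries of $P=G+J$, and put
$s=(n-1)t^2/4$. These entries satisfy $p_{ij}\le p_{ij}^2/4$, so
$\one^TP\one\le n(L+s)$. By the Cauchy--Schwarz inequality,
$\one^TP^{-1}\one\ge n/(L+s)$. Lemma~\ref{lem:cohn} now gives $t<L$ and
\[\det(G)=\det(P)(1-\one^TP^{-1}\one)\le
\psi(t):=\Phi_n(L,t)\,\frac{L+s-n}{L+s}.\]
Since $\psi(0)=L^{n-1}(L-n)$, it is enough to show that $\psi'<0$ on $(0,L)$.
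We have
\[\frac{\psi'(t)}{\psi(t)}=n(n-1)t
\Bigl(\frac1{2(L+s)(L+s-n)}-\frac1{(L-t)(L+(n-1)t)}\Bigr).\]
The first denominator minus the second is
\[L(L-2n)-(n-2)Lt+(4L-2n+4)s+2s^2.\]
The hypotheses give $3(L-2n)-(n-1)\ge(3n-1)(n-7)/4\ge0$, and in particular
$4L-2n+4\ge3L$. So the difference is at least
\[L\Bigl(\frac{n-1}3-(n-2)t+3s\Bigr)
=L\Bigl(\frac34(n-1)\bigl(t-\tfrac23\bigr)^2+t\Bigr)>0.\qedhere\]
\end{proof}

The second lemma adapts the inductive proof of Barba's bound
(see~\cite{Wojtas}) so as to keep track of one entry.

\begin{lemma}\label{lem:one}
Let $G$ be positive definite of order $n\ge3$, with diagonal entries $N$ and
$|g_{ij}|\ge1$ for $i\ne j$. Suppose that either $g=|g_{12}|$, or $g=g_{12}$ and
$g_{1l}=g_{2l}$ for all $l\ge3$. If $N+g\ge2$, then
$\det(G)\le(N-1)^{n-3}q(g)$, where
\[q(g)=(N-g)\bigl((N-1)(N+g)+(n-2)(N+g-2)\bigr).\]
\end{lemma}
\begin{proof}
Note that $1\le|g|<N$. Let $G_k$ be the leading submatrix of order $k$. For
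$k\ge3$, with $u=(g_{1k},\dots,g_{k-1,k})^T$,
\[\det(G_k)=(N-1)\det(G_{k-1})+\det(G_{k-1}-uu^T).\]
We claim that the last term is at most $(N-1)^{k-3}(N-g)(N+g-2)$. This is clear
unless the term is positive. In that case $G_{k-1}-uu^T$ is positive definite,
since it has at most one non-positive eigenvalue. Its diagonal entries are at
most $N-1$. Either hypothesis gives $2g_{12}u_1u_2\le g(u_1^2+u_2^2)$, so its
leading minor of order $2$ is
\[N^2-g^2-N(u_1^2+u_2^2)+2g_{12}u_1u_2\le(N-g)(N+g-2).\]
Fischer's inequality proves the claim. The lemma follows by induction, starting
from $\det(G_2)=N^2-g^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As $|\det(A)|$ is convex in each entry, we may assume that $a_{ii}=\pm1$ and
$a_{ij}=\pm\ve$. After negating rows we have $A=\ve X$, with $X=yI-B$ as in
\S\ref{sec:notation}. We may assume that $X$ is nonsingular. If $n$ is odd,
switching at one index changes the parity of every other row and preserves its
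own. We may then give all rows the same parity, so that
\begin{equation}\label{eq:mod4}
\langle r_i,r_j\rangle\equiv n\pmod4\quad\text{for all $i,j$, if $n$ is odd}.
\end{equation}
Put $L=x^2+n=N+1$.

\smallskip\noindent(a) For a skew pair, $g_{ij}\equiv3\pmod4$. For a symmetric
pair with $b_{ij}=1$, we have $g_{ij}=-c-2d_{ij}\le-1$. For one with
$b_{ij}=-1$, we have $2d_{ij}-n\equiv n\pmod4$, so $d_{ij}$ is odd and
$g_{ij}=c+2d_{ij}\ge3$. Thus no $g_{ij}$ with $i\ne j$ lies in $(-1,3)$. Also
$x\ge(n-1)/2$ gives $L\ge(n+1)^2/4$. For $n\ge7$, Lemma~\ref{lem:three} gives
$\det(G)\le x^2L^{n-1}$, which is~\eqref{eq:up3}. For $n=3$, direct expansion
gives $\det(X)=x^3+3x$ if $B$ has skew type, and
$x^3-3x-2\le\det(X)\le x^3+x+2$ otherwise. This suffices, as $x\ge1$.

\smallskip\noindent(b) Split the rows by parity into classes of sizes $p$ and
$n-p$. Within a class, skew pairs have $g_{ij}\equiv2\pmod4$ and symmetric
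pairs have $|g_{ij}|\ge c\ge2$. Fischer's inequality and Lemma~\ref{lem:cohn}
give
\begin{equation}\label{eq:fischer}
\begin{split}
\det(G)&\le(N-2)^{n-2}(N-2+2p)(N-2+2(n-p))\\
&\le(N-2)^{n-2}(N-2+n)^2,
\end{split}
\end{equation}
the estimate for a class of size $0$ or $1$ being trivial. This
is~\eqref{eq:up2}.

\smallskip\noindent(c) By~\eqref{eq:gram} and~\eqref{eq:gap}, all
$|g_{ij}|\ge1$. Using $N+c=y^2$ and $N-c=(x-1)^2+2n-4\ge2$, we find that
\[q(-c)=y^2(x^2-x+2n-4)^2,\quad\text{so}\quad(N-1)^{n-3}q(-c)=(x^nU)^2.\]
We distinguish three cases.

Suppose first that some symmetric pair, say $\{1,2\}$, has $d_{12}\ge1$. Then
$g=|g_{12}|\ge c+2$. The concave quadratic $q$ has its maximum at
$(n-2)/(N+n-3)\in(0,1)$, so $q(g)<q(-c)$. Lemma~\ref{lem:one} gives
$|\det(A)|<U$.

Suppose next that there are symmetric pairs and that all have $d_{ij}=0$. This
case does not use~\eqref{eq:mod4}, so we may switch and reorder to get
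$b_{12}=b_{21}=1$ and $r_1=r_2$. Let $l\ge3$. If $\{1,l\}$ or $\{2,l\}$ is
symmetric, then $r_l=\pm r_1$, so $b_{l1}=b_{l2}$. If both are skew, then
$b_{l1}=-b_{1l}=-b_{2l}=b_{l2}$. In either event $g_{1l}=g_{2l}$.
Lemma~\ref{lem:one}, with $g=g_{12}=-c$, gives $|\det(A)|\le U$.

Finally, suppose that $B=I+K$ with $K$ skew-symmetric, and write $n=2m+1$. The
eigenvalues of $KK^T$ are $0,\lambda_1,\lambda_1,\dots,\lambda_m,\lambda_m$,
where the $\lambda_j$ have mean $n$, and $\det(X)=x\prod_j(x^2+\lambda_j)$.
Define $t\ge0$ by $\sum_j(\lambda_j-n)^2=m(m-1)t^2$. By~\eqref{eq:mod4}, every
entry $w$ of $W=KK^T-(n-2)I$ is congruent to $1$ modulo $4$, and so satisfies
$(w-1)(w+3)\ge0$. Summing over all entries,
\[\|W\|_F^2+2\,\one^TW\one\ge3n^2.\]
The eigenvalues give $\|W\|_F^2=n^2+2m(m-1)t^2$. By Lemma~\ref{lem:cohn},
applied to the numbers $x^2+\lambda_j$, the largest eigenvalue of $W$ is at
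most $2+(m-1)t$. Hence
\[m(m-1)t^2+n(m-1)t\ge n(n-2).\]
Since $4m(m-1)\le n(n-2)$ and $2(m-1)\le n-2$, we get $t^2+2t\ge4$, that is,
$t\ge\theta$. Lemma~\ref{lem:cohn} now gives
$\det(X)\le x\Phi_m(L,\theta)=x^nV$.

It remains to show that $V\le U$ for $m\le x\le(3m-1)/2=(3n-5)/4$. As
$4-\theta^2=2\theta$,
\begin{align*}
x^nU-x\Phi_m(L,2)&=2(2m-1-x)(L-2)^{m-1},\\
x^nV-x\Phi_m(L,2)&=xm(m-1)\int_\theta^2t(L-t)^{m-2}\,dt
\le\theta xm(m-1)(L-\theta)^{m-2}.
\end{align*}
Since $0<2-\theta<1$, Bernoulli's inequality gives
$(L-2)^{m-1}/(L-\theta)^{m-2}\ge L-m\ge x^2$. So it suffices that
$2x(2m-1-x)\ge\theta m(m-1)$. On our interval the left side decreases to
$(3m-1)(m-1)/2$. This is at least $\frac54m(m-1)$ because $m\ge2$, and
$\frac54>\theta$.
\end{proof}

\subsection{Small examples}\label{subsec:small}

Orders $5$ and $6$ can be checked against the searches
in~\cite[\S4.1]{BOS}. Orders $7$ and $9$ lie beyond those searches; there the
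bounds are attained by Theorem~\ref{thm:sharp} below.

\medskip\noindent\textbf{Order $5$.}
Here $U=1+8\ve^2+6\ve^3+15\ve^4+18\ve^5$, and Theorem~\ref{thm:upper} gives
this bound on $[2/5,1/2]$. The search found that it is the maximum on
$[1/3,3/5]$. For $\ve\le1/3$ the maximum is $1+10\ve^2+21\ve^4$, whereas
$V\approx1+10\ve^2+23.47\ve^4$ and~\eqref{eq:hadamard} is
$1+10\ve^2+30\ve^4+O(\ve^6)$. So part~(c) is not sharp here for small $\ve$.

\medskip\noindent\textbf{Order $6$.}
The bound~\eqref{eq:up2} is $1+15\ve^2+63\ve^4+81\ve^6$, proved for
$\ve\le1/3$. The search found that it is the maximum up to $\ve\approx0.3437$.

\medskip\noindent\textbf{Order $7$.}
The maximum is $(1+7\ve^2)^3$ for $\ve\le1/3$. At $\ve=1/3$ this is about
$5.619$, while~\eqref{eq:hadamard} is about $5.977$.

\medskip\noindent\textbf{Order $9$.}
The maximum is $(1+13\ve^2+14\ve^3)(1+7\ve^2)^3$ for $2/11\le\ve\le1/4$.

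\subsection{Conditions for sharpness of Theorem~\ref{thm:upper}}

Call a bound \emph{attained} if it equals $\det(A)$ for some
$A\in\cA_n(\ve)$. The criteria below apply to each single value of $\ve$.

\begin{theorem}\label{thm:sharp}
Let $n\ge3$.

\smallskip\noindent{\rm(a)} Let $n\equiv3\pmod4$. If $(n-1)\ve<2$,
then~\eqref{eq:up3} is attained if and only if there is a skew-Hadamard matrix
of order $n+1$. At $\ve=2/(n-1)$ it is always attained, and for all slightly
larger $\ve$ it is false.

\smallskip\noindent{\rm(b)} Let $n\equiv2\pmod4$. If $n\ve<2$,
then~\eqref{eq:up2} is attained if and only if some pattern of skew type gives
equality in~\eqref{eq:EW}. At $\ve=2/(n-2)$ the bound~\eqref{eq:hadamard} is
attained, so~\eqref{eq:up2} is false there.

\smallskip\noindent{\rm(c)} Let $n\equiv1\pmod4$. If there is a skew-Hadamard
matrix of order $n-1$, then $U$ is attained. It is therefore the maximum of the
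determinant on $\cA_n(\ve)$ for $4/(3n-5)\le\ve\le2/(n-1)$.
\end{theorem}
\begin{proof}
A valid upper bound that is attained is attained at a pattern. If $B$ has skew
type, then $\det(X)>0$ and $G=(x^2-1)I+BB^T$. We shall also use the pattern
with diagonal blocks of orders $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$
given by
\begin{equation}\label{eq:twoblock}
B=\begin{pmatrix}J&-J\\ J&J\end{pmatrix},\qquad
\det(X)=y^{n-2}(y^2-ny+2ab).
\end{equation}

\smallskip\noindent(a) A skew-Hadamard matrix of order $n+1$ can be switched to
the form $\left(\begin{smallmatrix}1&\one^T\\-\one&B\end{smallmatrix}\right)$.
Then $BB^T=(n+1)I-J$, so $G=(x^2+n)I-J$ and~\eqref{eq:up3} is attained. The
converse is trivial for $n=3$. For $n\ge7$, equality in Lemma~\ref{lem:three}
forces $G=(x^2+n)I-J$. As $c>1$, equation~\eqref{eq:gap} excludes symmetric
pairs. Thus $K=B-I$ is skew-symmetric and $KK^T=nI-J$. It follows that
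$K\one=0$, and bordering $B$ as above gives a skew-Hadamard matrix.

At $x=(n-1)/2$ we have $x^2+n=y^2$. Both the scaled bound $x(x^2+n)^{(n-1)/2}$
and the determinant~\eqref{eq:twoblock} then equal $xy^{n-1}$. Their
logarithmic derivatives with respect to $x$ at this point are, respectively,
\[\frac{2x^3+x^2+2x+1}{xy^2}\quad\text{and}\quad\frac{2x^3+x^2+1}{xy^2}.\]
So the determinant exceeds the bound for all slightly smaller $x$.

\smallskip\noindent(b) Equality in~\eqref{eq:fischer} forces $p=n/2$, with
$g_{ij}=0$ between the classes and $|g_{ij}|=2$ within them. By
Lemma~\ref{lem:cohn}, the eigenvalues of $G$ are then $N-2+n$ (twice) and $N-2$
($n-2$ times). As $c>2$, there are no symmetric pairs. So $B$ has skew type,
and $BB^T$ has eigenvalues $2n-2$ (twice) and $n-2$, giving equality
in~\eqref{eq:EW}. Conversely, for $B$ of skew type the proof
of~\eqref{eq:fischer} is valid at $x=1$, where $G=BB^T$. Equality
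in~\eqref{eq:EW} therefore forces the same spectrum of $BB^T$, and
then~\eqref{eq:up2} is attained for every $\ve$. At $\ve=2/(n-2)$ we have
$y=n/2$ and $N=y^2$, and~\eqref{eq:twoblock} equals $y^n=N^{n/2}$.

\smallskip\noindent(c) Let $H$ be skew-Hadamard of order $n-1$, and form $B$ by
repeating its first row and first column. Thus $B=RHR^T$, where $R$ is
$I_{n-1}$ with its first row repeated. We have $R^TR=I+e_1e_1^T$, where $e_1$
is the first unit vector. Put $Z=yI-H$, so that $ZZ^T=(N-1)I$,
$(Z^{-1})_{11}=x/(N-1)$ and $Z^{-1}H=yZ^{-1}-I$. Then
\begin{align*}
\det(X)&=y\det(yI-HR^TR)=y\det(Z)\bigl(1-(Z^{-1}H)_{11}\bigr)\\
&=y(N-1)^{(n-3)/2}\bigl(2(N-1)-xy\bigr)=x^nU.\qedhere
\end{align*}
\end{proof}

\begin{remark}
Skew-Hadamard matrices exist in all orders that are powers of two, so (a) and
(c) give the exact maximum, on the stated intervals, for infinitely many $n$.
The condition in (b) is more restrictive: it requires $2n-3$ to be a square
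(see~\cite{AF,BBLZ}). However, if there is a skew-Hadamard matrix of order
$n+2$, then~\cite[Thm.~4.1]{GS} provides a pattern of skew type with
\[\det(A)=(1+\ve^2)(1+(n+1)\ve^2)^{(n-2)/2}.\]
For fixed $n$ this differs from~\eqref{eq:up2} by $O(\ve^6)$, whereas it
differs from~\eqref{eq:hadamard} already in the coefficient of $\ve^4$.
\end{remark}

\end{document}
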